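# Self-Equilibrated Sets and Functions in Dual Vector Spaces: Exact Attainment Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ernst, Théra and Volle proved that a function with an affine minorant is bounded below if the function, or one of its nonempty sublevel sets, is self-equilibrated. They left open the question of attainment in general locally convex spaces.

We show that all self-equilibrated proper lower semi-continuous convex functions on a Hausdorff locally convex space attain their infimum if and only if every continuous linear form bounded on a nonempty closed symmetric convex set attains its supremum there. Among complete or metrizable spaces, only products of lines have this property. Some incomplete spaces have it too, including a Montel space and a separable space.

In an arbitrary dual pair, we also characterize the sublevel sets, and the linear growth cones of lower semi-continuous convex functions, that force attainment.

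*2020 Mathematics Subject Classification.* 46N10, 49J27, 46A20.

*Key words and phrases.* Self-equilibrated set, self-equilibrated function, growth direction, barrier cone, core point, attainment of the infimum.

## 1. Introduction and notations

This paper asks when a criterion that makes an infimum finite also makes it attained. Let $X$ and $Y$ be real vector spaces in duality. A subset of $X$ is *self-equilibrated* when the elements of $Y$ bounded above on it form a linear space. A function is *self-equilibrated* when its growth directions, the elements of $Y$ bounded above on all its sublevel sets, form a linear space. The two main results of Ernst, Théra and Volle ([4, Theorems 1 and 3]) are:

(■) a function minorized by an affine mapping on a nonempty self-equilibrated sublevel set is bounded below;

(●) a self-equilibrated function minorized by an affine mapping on $X$ is bounded below.

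Neither criterion provides a minimizer, even in the class $\Gamma_0(X)$ of proper lower semi-continuous convex functions. Known attainment results ask for more. The qualification condition of Attouch and Brézis ([2]) gives:

(▲) a function of $\Gamma_0(X)$ attains its infimum on a reflexive Banach space $X$ if the domain of its conjugate spans a cone which is a closed linear space.

The condition of Moussaoui and Volle ([9]) applies in locally convex spaces, but requires locally weakly compact sublevel sets.

Converse results are known in complete spaces. On a reflexive Banach space, Adly, Ernst and Théra ([1]) showed that attainment for all small uniform perturbations characterizes the semicoercive functions of $\Gamma_0(X)$. Saint Raymond ([10]), and Pérez-Aros and Thibault ([11]), derived relative weak compactness of sublevel sets from attainment for all linear perturbations, in Banach and in complete locally convex spaces respectively.

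For self-equilibrated functions, two cases are settled in [4, Propositions 11 and 12]:

(▼) all self-equilibrated functions of $\Gamma_0(X)$ attain their infimum when $X$ is the algebraic dual of $Y$, and some fail to do so when $X$ is an infinite-dimensional Banach space.

That paper ends by asking whether failure occurs in the remaining spaces. We know of no earlier answer.

Our tool is the *core point* of a sequence. For bounded sequences it goes back to Šmulian's work on weak compactness, as does its link with decreasing sequences of convex sets ([12]; see also [5]). Here the sequences may be unbounded, and they are tested only against a subspace of $Y$ on which they are bounded.

Section 2 finds exactly the sublevel sets for which the conclusion of (■) can be raised to attainment (Proposition 1 and Theorem 1). For a nonconvex function, it is the biconjugate that attains the infimum. Section 3 treats (●) in the same way (Theorem 2), with a converse for the growth cones of functions of $\Gamma_0(X)$.

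Section 4 contains the main result, Theorem 3. It characterizes the dual pairs in which the hypotheses of (■) and (●) already give attainment. These are also exactly the pairs in which no affine minorant is needed to bound below a proper lower semi-continuous quasi-convex function whose sublevel sets are all self-equilibrated.

The question of [4] then has a two-sided answer. Failure occurs in every complete or metrizable space other than a product of lines (Corollary 3). It does not occur in certain incomplete spaces (Examples 1–3). The last section shows that two simpler candidate conditions are insufficient.

### 1.1. Definitions and notations

The bracket $\langle\cdot,\cdot\rangle:X\times Y\to\mathbb R$ separates the points of both spaces. Unless another topology is named, $X$ carries $\sigma(X,Y)$. Its completion is then the algebraic dual $Y^\#$ of $Y$, which is a product of lines. Affine mappings have their slope in $Y$.

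For $S\subset X$, we write $\delta_S$ for the indicator function and $\sigma_S(y)=\sup_{x\in S}\langle x,y\rangle$ for the support function. The *barrier cone* is $\mathcal B(S)=\{y:\sigma_S(y)<+\infty\}$, so $S$ is self-equilibrated when $\mathcal B(S)$ is a linear space. As in [4], closed convex sets are called *regular*, and $\langle S\rangle$ is the closed convex hull of $S$. The empty set is regular and self-equilibrated.

For $\Phi:X\to[-\infty,+\infty]$, we write $\Phi^*$ for the conjugate and $[\Phi\le r]$, $r\in\mathbb R$, for the sublevel sets. The *growth cone* is
$$G_\Phi=\bigcap_{r\in\mathbb R}\mathcal B([\Phi\le r])$$
(see [4, Lemma 1]). If $\operatorname{Dom}\Phi$ is itself a sublevel set, then $G_\Phi=\mathcal B(\operatorname{Dom}\Phi)$. Since $\langle\cdot,y\rangle\le\Phi^*(y)+r$ on $[\Phi\le r]$, we always have
$$\operatorname{Dom}\Phi^*\subset G_\Phi. \tag{1}$$

We call $x\in X$ a *relaxed minimizer* of $\Phi$ if $\inf_X\Phi$ is finite and $\Phi^{**}(x)=\inf_X\Phi$. For $\Phi\in\Gamma_0(X)$ this is an ordinary minimizer.

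## 2. Self-equilibrated sets: a first attainment criterion

We first determine which sublevel sets guarantee a relaxed minimizer.

**Definition 1.** Let $U$ be a linear subspace of $Y$. A sequence $(x_k)_{k\ge1}$ in $X$ is *$U$-bounded* if $\sup_k|\langle x_k,y\rangle|<+\infty$ for every $y\in U$. A *$U$-core point* of such a sequence is a point $x\in X$ with
$$\langle x,y\rangle\le\limsup_k\langle x_k,y\rangle\qquad\forall y\in U.$$

**Definition 2.** A set $S\subset X$ is *firmly equilibrated* if it is self-equilibrated and every sequence in $S$ has a $\mathcal B(S)$-core point.

**Remark 1.** Let $x$ be a $U$-core point of $(x_k)$.

(a) If $y\in U$ and $\langle x_k,y\rangle$ converges, its limit is $\langle x,y\rangle$. This follows by testing against $y$ and $-y$.

(b) If $C$ is regular, $\mathcal B(C)\subset U$, and $x_k\in C$ for large $k$, then $x\in C$. Indeed, $\langle x,\cdot\rangle\le\sigma_C$ on $Y$.

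**Remark 2.** Weak cluster points are core points, and so are core points of subsequences. In particular, the sum of a weakly compact set and a linear subspace is firmly equilibrated.

The next two lemmas connect core points and minimizers, one in each direction.

**Lemma 1.** *Let $\Phi\not\equiv+\infty$, and let $U$ be a linear subspace of $Y$ containing $\operatorname{Dom}\Phi^*$. Let $(x_k)$ be a $U$-bounded minimizing sequence such that $\Phi(x_k)\ge\langle x_k,y_0\rangle+c$ for all $k$, where $y_0\in U$ and $c\in\mathbb R$. Then every $U$-core point of $(x_k)$ is a relaxed minimizer of $\Phi$.*

*Proof of Lemma 1:* The sequence $\langle x_k,y_0\rangle$ is bounded, so $m=\inf_X\Phi$ is finite. Let $x$ be a $U$-core point. For $y\in\operatorname{Dom}\Phi^*$,
$$\langle x,y\rangle-\Phi^*(y)\le\limsup_k\big(\langle x_k,y\rangle-\Phi^*(y)\big)\le\lim_k\Phi(x_k)=m.$$
Hence $\Phi^{**}(x)\le m$. The reverse inequality holds because the constant $m$ minorizes $\Phi$. □

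**Lemma 2.** *Let $(x_k)$ be a sequence in a self-equilibrated set $S$, and set*
$$h=\min\Big\{\delta_S+1,\ \inf_k\big(\delta_{\{x_k\}}+\tfrac1k\big)\Big\}.$$
*Then $[h\le1]=S$, $\inf_Xh=\inf_X h^{**}=0$, and $h^{**}\in\Gamma_0(X)$ satisfies*
$$\delta_{\langle S\rangle}\le h^{**}\le\delta_{\langle S\rangle}+1. \tag{2}$$
*Every minimizer of $h^{**}$ is a $\mathcal B(S)$-core point of $(x_k)$.*

*Proof of Lemma 2:* We have $\delta_S\le h\le\delta_S+1$ and $h(x_k)\le1/k$. Taking biconjugates gives (2), and all the assertions but the last follow. Moreover,
$$h^*(y)=\max\Big\{\sigma_S(y)-1,\ \sup_k\big(\langle x_k,y\rangle-\tfrac1k\big)\Big\}.$$
Suppose that $h^{**}(x)=0$. For $y\in\mathcal B(S)$, $t>0$ and $N\ge1$,
$$\langle x,y\rangle\le\frac{h^*(ty)}{t}\le\max\Big\{\sigma_S(y)-\frac1{Nt},\ \sup_{k>N}\langle x_k,y\rangle\Big\}.$$
Let $t\downarrow0$, and then $N\to\infty$. □

We obtain the counterpart for attainment of [4, Proposition 1].

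**Proposition 1.** *For a nonempty set $S\subset X$, the following are equivalent:*

*(a) $S$ is firmly equilibrated;*

*(b) every function which has $S$ as a sublevel set, and is minorized on $S$ by an affine mapping, has a relaxed minimizer.*

*If $S$ is regular, they are also equivalent to:*

*(c) every function of $\Gamma_0(X)$ which has $S$ as a sublevel set attains its infimum.*

*Proof of Proposition 1:* Assume (a). Let $S=[\Phi\le r]$, with $\Phi\ge\langle\cdot,y_0\rangle+c$ on $S$. The linear space $U=\mathcal B(S)$ contains $y_0$, and by (1) it contains $\operatorname{Dom}\Phi^*$. There is a minimizing sequence in $S$. It is $U$-bounded and has a $U$-core point, so Lemma 1 gives (b). Clearly (b) implies (c).

Assume that (a) fails. If $S$ is not self-equilibrated, we argue as in [4]. Choose $y\in\mathcal B(S)$ unbounded below on $S$. The function $\delta_S+\langle\cdot,y\rangle$ is unbounded below and has $S$ as a sublevel set. It violates (b), and also (c) when $S$ is regular.

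Otherwise some sequence in $S$ has no $\mathcal B(S)$-core point. The function $h$ of Lemma 2 then violates (b). When $S$ is regular, (2) gives $[h^{**}\le1]=S$, so $h^{**}$ violates (c). □

This proves the first criterion.

**Theorem 1.** *A function minorized by an affine mapping on a nonempty firmly equilibrated sublevel set is bounded below and has a relaxed minimizer. The firmly equilibrated sets are the only nonempty sets for which this statement holds.*

In Fréchet spaces the condition takes a familiar form. For reflexive Banach spaces, the next result is close to the theorem of [1]. We use James' theorem ([6]): a bounded closed convex subset of a complete locally convex space is weakly compact if every continuous linear form attains its supremum on it.

**Proposition 2.** *Let $X$ be a Fréchet space with dual $Y$, and let $C$ be a nonempty regular self-equilibrated set. Put $U=\mathcal B(C)$ and $L=U^\perp$, and let $q:X\to X/L$ be the quotient map. Then $C$ is firmly equilibrated if and only if $q(C)$ is weakly compact. In that case $U=L^\perp$.*

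*Proof of Proposition 2:* Suppose that $q(C)$ is weakly compact, and let $(x_k)$ be a sequence in $C$. Any lifting of a weak cluster point of $(qx_k)$ is a $U$-core point.

Conversely, let $C$ be firmly equilibrated. It is an intersection of half-spaces with normals in $U$, so $C+L=C$. Thus $q(C)$ is closed and convex in the Fréchet space $X/L$, whose points are separated by $U$.

Fix a sequence $(x_j)$ in $C$. If $\lambda_j\ge0$ and $\sum_j\lambda_j=1$, the points
$$\sum_{j\le k}\lambda_jx_j+\Big(\sum_{j>k}\lambda_j\Big)x_1\qquad(k\ge1)$$
lie in $C$. By Remark 1(a), a $U$-core point of this sequence represents the form $y\mapsto\sum_j\lambda_j\langle x_j,y\rangle$ on $U$. Hence, by linearity, there is a unique linear map $A:\ell^1\to X/L$ with
$$\langle A\lambda,y\rangle=\sum_j\lambda_j\langle x_j,y\rangle\qquad\forall\lambda\in\ell^1,\ y\in U.$$
The right-hand side is continuous in $\lambda$, so $A$ has a closed graph and is continuous. Therefore $(qx_j)$ is bounded.

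It follows that $q(C)$ is bounded, and so $U=L^\perp$. By Remark 1, each $y\in L^\perp$ attains its supremum on $C$, at a core point of a maximizing sequence. James' theorem completes the proof. □

## 3. Growth directions: second attainment criterion

Criterion (●) depends only on the growth cone. The corresponding condition for attainment is therefore a property of a subspace of $Y$.

**Definition 3.** A linear subspace $U$ of $Y$ is a *Šmulian subspace* if every $U$-bounded sequence in $X$ has a $U$-core point.

**Theorem 2.** *(a) Let $\Phi\not\equiv+\infty$ be minorized on $X$ by an affine mapping. If $G_\Phi$ is a Šmulian subspace, then $\Phi$ is bounded below and has a relaxed minimizer.*

*(b) Let $U$ be the growth cone of some self-equilibrated function of $\Gamma_0(X)$. If $U$ is not a Šmulian subspace, there is $\Phi\in\Gamma_0(X)$ with $G_\Phi=U$ which does not attain its infimum.*

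The proof follows a preliminary observation on convex functions.

### 3.1. Growth directions of convex functions

The next fact is stated in [4, Remark 5]. We include its proof.

**Lemma 3.** *If $\Psi\in\Gamma_0(X)$ and $r>\inf_X\Psi$, then $\mathcal B([\Psi\le r])=G_\Psi$.*

*Proof of Lemma 3:* Choose $x_0$ with $\Psi(x_0)<r$. Given $s\in\mathbb R$, choose $t\in(0,1)$ with $(1-t)\Psi(x_0)+ts\le r$. By convexity,
$$(1-t)x_0+t[\Psi\le s]\subset[\Psi\le r].$$
Hence $\mathcal B([\Psi\le r])\subset\mathcal B([\Psi\le s])$ for every $s$. □

### 3.2. Proof of the second attainment criterion

*Proof of Theorem 2:* (a) Take a minimizing sequence inside a sublevel set. It is $G_\Phi$-bounded because $G_\Phi$ is linear, so it has a $G_\Phi$-core point. By (1), Lemma 1 applies with $U=G_\Phi$ and any $y_0\in\operatorname{Dom}\Phi^*$.

(b) By Lemma 3, $U=\mathcal B(D)$ for a nonempty regular set $D$. Let $(x_k)$ be a $U$-bounded sequence with no $U$-core point, and put $S=D\cup\{x_k:k\ge1\}$. Then $\mathcal B(S)=U$. The function $\Phi=h^{**}$ of Lemma 2 has no minimizer, and (2) gives $G_\Phi=\mathcal B(\langle S\rangle)=U$. □

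The following corollary shows that the closedness required in (▲) is necessary for any criterion based on the growth cone alone.

**Corollary 1.** *Let $X$ be a Fréchet space with dual $Y$, and let $U$ be the growth cone of a self-equilibrated function of $\Gamma_0(X)$. All functions of $\Gamma_0(X)$ with growth cone $U$ attain their infimum if and only if $U$ is weak\*-closed and $X/U^\perp$ is reflexive.*

*Proof of Corollary 1:* By Theorem 2, the first property means that $U$ is a Šmulian subspace. Put $L=U^\perp$.

If $U=L^\perp$ and $X/L$ is reflexive, a $U$-bounded sequence has a bounded image in $X/L$. Any weak cluster point of this image lifts to a $U$-core point.

Conversely, let $U$ be a Šmulian subspace. The set $D$ of the preceding proof is firmly equilibrated, so $U=L^\perp$ by Proposition 2. If $K\subset X/L$ is nonempty, bounded, closed and convex, then $q^{-1}(K)$ has barrier cone $U$ and is firmly equilibrated. By Proposition 2, $K$ is weakly compact. Thus the Fréchet space $X/L$ is reflexive. □

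## 4. Attainment for all self-equilibrated functions: the main result

We now characterize the dual pairs in which nothing has to be added to the hypotheses of (■) and (●).

**Theorem 3.** *For a dual pair $(X,Y)$, the following are equivalent:*

*(i) every self-equilibrated function of $\Gamma_0(X)$ attains its infimum;*

*(ii) every function $\Phi\not\equiv+\infty$ satisfying the hypotheses of (■) or of (●) has a relaxed minimizer;*

*(iii) every function $\Phi:X\to\mathbb R\cup\{+\infty\}$ whose sublevel sets are all regular and self-equilibrated is bounded below;*

*(iv) every decreasing sequence of nonempty regular self-equilibrated sets has a common point;*

*(v) every $y\in Y$ which is bounded on a nonempty symmetric regular set attains its supremum on that set;*

*(vi) every linear subspace of $Y$ is a Šmulian subspace.*

*When these conditions hold, the functions in (iii) also attain their infimum.*

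We then say that $X$ has the *attainment property*. Note that (iii) assumes no affine minorant, and that (v) involves only linear objectives and symmetric constraints.

### 4.1. Proof of the characterization

*Proof of Theorem 3:* We prove (vi)⇒(ii)⇒(i)⇒(v)⇒(vi), then (vi)⇒(iv)⇒(i), and finally (iii)⇔(iv).

(vi)⇒(ii)⇒(i). Under (vi), every self-equilibrated set is firmly equilibrated. Theorems 1 and 2 therefore give (ii). Functions of $\Gamma_0(X)$ have affine minorants, so (ii) gives (i).

(i)⇒(v). Let $y$ be bounded on a nonempty symmetric regular set $C$. The function $\delta_C-\langle\cdot,y\rangle$ belongs to $\Gamma_0(X)$, and its domain $C$ is a sublevel set. Its growth cone is thus the linear space $\mathcal B(C)$, and (i) applies.

(v)⇒(vi). Let $(x_k)$ be $U$-bounded. If $U=\{0\}$ there is nothing to prove. Otherwise choose $y_0\in U$ and $e\in X$ with $\langle e,y_0\rangle=1$. Passing to a subsequence, we may assume that $\langle x_k,y_0\rangle\to a\in\mathbb R$. Put
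$$z_k=x_k+(1-\langle x_k,y_0\rangle)e,\qquad C=\Big\langle\big\{\pm(1-\tfrac1k)z_k:k\ge1\big\}\Big\rangle .$$
The sequence $(z_k)$ is $U$-bounded and $\langle z_k,y_0\rangle=1$. The set $C$ is symmetric and regular, with $\sigma_C(y_0)=1$. By (v), there is $z\in C$ with $\langle z,y_0\rangle=1$.

Fix $y\in U$ and $b>\limsup_k\langle z_k,y\rangle$. Choose $N$ such that $\langle z_k,y\rangle\le b$ for $k>N$. For small $t>0$, all the numbers $1+t\langle z_k,y\rangle$ are nonnegative, and
$$(1-\tfrac1k)\big(1+t\langle z_k,y\rangle\big)\le1+tb\qquad\forall k\ge1. \tag{3}$$
For $k>N$, inequality (3) follows from the choice of $N$. For the finitely many $k\le N$, it holds for small $t$ because it is strict at $t=0$. Consequently,
$$1+t\langle z,y\rangle\le\sigma_C(y_0+ty)\le1+tb,$$
so $\langle z,y\rangle\le b$. Letting $b$ decrease, we get
$$\langle z,y\rangle\le\limsup_k\langle z_k,y\rangle=\limsup_k\langle x_k,y\rangle+(1-a)\langle e,y\rangle .$$
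Thus $z-(1-a)e$ is a $U$-core point of $(x_k)$.

(vi)⇒(iv). Let $(C_n)$ be as in (iv). The linear spaces $\mathcal B(C_n)$ increase, so their union $U$ is linear. Choose $x_k\in C_k$. This sequence is $U$-bounded, and by Remark 1(b) any of its $U$-core points lies in every $C_n$.

(iv)⇒(i) and (iv)⇒(iii). Let $\Phi\not\equiv+\infty$ be as in (i) or (iii), and let $r_n$ decrease strictly to $\inf_X\Phi$. The sets $[\Phi\le r_n]$ are nonempty and regular. They are self-equilibrated, by Lemma 3 in case (i) and by assumption in case (iii). A common point minimizes $\Phi$. As $\Phi$ does not take the value $-\infty$, the infimum is finite. This also proves the last assertion of the theorem.

(iii)⇒(iv). Suppose that $(C_n)_{n\ge1}$ is as in (iv) but has empty intersection. Set $\Phi(x)=-\max\{n:x\in C_n\}$ on $C_1$, and $\Phi=+\infty$ elsewhere. Every sublevel set of $\Phi$ is one of the $C_n$, and $\Phi$ is unbounded below. This contradicts (iii). □

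By conjugation, Theorem 3 also settles a subdifferentiability problem. Some hypothesis is needed there, since a finite lower semi-continuous convex function may have no subgradient at all (see Wachsmuth [13]).

**Corollary 2.** *The space $X$ has the attainment property if and only if every $f\in\Gamma_0(Y)$ has a subgradient in $X$ at each $y_0$ for which $\mathbb R_+(\operatorname{Dom}f-y_0)$ is a linear space.*

*Proof of Corollary 2:* The function $\Phi=f^*-\langle\cdot,y_0\rangle$ has conjugate $f(y_0+\cdot)$, and its set of minimizers is $\partial f(y_0)$. Every function of $\Gamma_0(X)$ is of this form. By [4, Proposition 9], such a function is self-equilibrated exactly when $\mathbb R_+\operatorname{Dom}\Phi^*$ is linear. □

### 4.2. Properties of spaces with the attainment property

**Proposition 3.** *Suppose that $X$ has the attainment property.*

*(a) For every linearly independent sequence $(y_n)$ in $Y$ and every real sequence $(a_n)$, there is $x\in X$ with $\langle x,y_n\rangle=a_n$ for all $n$.*

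*(b) Every $\sigma(Y,X)$-bounded subset of $Y$ is finite-dimensional. The only compatible topology on $X$ is $\sigma(X,Y)$, and it is barrelled.*

*(c) $X$ is sequentially complete.*

*Proof of Proposition 3:* The sets $\{x:\langle x,y_j\rangle=a_j,\ j\le n\}$ are nonempty closed affine subspaces, hence regular and self-equilibrated. Condition (iv) gives (a).

Taking $a_n=n$ shows that a bounded subset of $Y$ contains no infinite independent sequence. A barrel in $X$ is the polar of such a bounded set, so it is a weak neighbourhood of $0$. Every compatible topology has a base of barrels at $0$, and (b) follows.

A Cauchy sequence is $Y$-bounded. By (vi) and Remark 1(a), it converges. □

**Corollary 3.** *Assume one of the following:*

*(a) $X$ is complete or metrizable for some compatible topology;*

*(b) $Y$ is bornological for some compatible topology;*

*(c) the dimension of $Y$ is at most countable.*

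*Then $X$ has the attainment property if and only if $X=Y^\#$.*

*Proof of Corollary 3:* Sufficiency is the first half of (▼). Suppose that $X$ has the property.

In case (a), the topology is $\sigma(X,Y)$ by Proposition 3(b). If it is metrizable, it is complete by Proposition 3(c). In both situations $X$ equals its completion $Y^\#$.

In case (b), Proposition 3(b) shows that every linear form on $Y$ is bounded on bounded sets, hence continuous.

In case (c), the finite-dimensional situation is clear. Otherwise apply Proposition 3(a) to a basis of $Y$. □

In particular, the negative half of (▼) holds in every infinite-dimensional normed space. It also holds in every Fréchet space not isomorphic to $\mathbb R^n$ or $\mathbb R^{\mathbb N}$.

### 4.3. Incomplete spaces with the attainment property

Fix a linear form $\Lambda$ on $\mathbb R^{\mathbb N}$ such that $\Lambda(a)\le\limsup_k a_k$ for all bounded sequences $a$. The Hahn–Banach theorem gives such a form on $\ell^\infty$, and we extend it linearly. The *$\Lambda$-limit* of a sequence $(x_k)$ in $X$ is the element $y\mapsto\Lambda\big((\langle x_k,y\rangle)_k\big)$ of $Y^\#$. Condition (vi) yields at once:

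**Lemma 4.** *If $X$ contains the $\Lambda$-limits of all its sequences, then $X$ has the attainment property.*

Recall that a Tychonoff space is a *P-space* if its $G_\delta$ sets are open, or equivalently if its zero sets are open.

**Example 1.** Let $T$ be a Tychonoff space and $X=C(T)$. Let $Y$ be the space of finitely supported measures on $T$, so that $Y^\#=\mathbb R^T$. *Then $X$ has the attainment property if and only if $T$ is a P-space.*

Let $T$ be a P-space. The $\Lambda$-limit of a sequence $(f_k)$ is constant on each of the open sets $\bigcap_kf_k^{-1}(f_k(t))$, $t\in T$. It is therefore continuous, and Lemma 4 applies.

Conversely, let $X$ have the property and let $f\in X$. By Proposition 3(c), the pointwise limit of $(1+k|f|)^{-1}$ is continuous. Hence the zero set of $f$ is open.

For instance, let $T$ be uncountable, with all points isolated except one whose neighbourhoods are co-countable. This is a non-discrete P-space. So *every vector space $Y$ of uncountable dimension is in duality with some $X\ne Y^\#$ having the attainment property*, and Corollary 3(c) is sharp.

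The next example shows that completeness cannot be weakened to quasi-completeness in Corollary 3(a). Incomplete Montel spaces go back to Kōmura ([8]), and related constructions occur in the closed graph theory of Eberhardt and Roelcke ([3]). We claim no novelty for the space itself.

**Example 2.** *There is an incomplete Montel space with the attainment property.*

Take $Y=\mathbb R^{\omega_1}$. For $\alpha<\omega_1$, let $Y_\alpha=\{y:y(i)=0\ \forall i<\alpha\}$, and let $X_\alpha$ be the space of all linear forms on $Y$ vanishing on $Y_\alpha$. Put $X=\bigcup_\alpha X_\alpha$. This space contains the coordinate forms, so it separates $Y$.

Every sequence in $X$ lies in some $X_\alpha$, and so does its $\Lambda$-limit. Thus $X$ has the attainment property, and it is barrelled by Proposition 3. A linear form equal to $1$ on all the unit vectors belongs to no $X_\alpha$, so $X\ne Y^\#$.

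It remains to show that every bounded set $B\subset X$ lies in some $X_\alpha$. Since $X_\alpha$ is closed in the product of lines $Y^\#$, the set $B$ will then be relatively compact in $X$.

Suppose the contrary. Choose inductively $0=\alpha_0<\alpha_1<\cdots$ and $x_n\in B\cap(X_{\alpha_n}\setminus X_{\alpha_{n-1}})$. There is $y_n\in Y_{\alpha_{n-1}}$ with $\langle x_n,y_n\rangle=1$. As $x_n\in X_{\alpha_n}$, we may take $y_n$ supported in $[\alpha_{n-1},\alpha_n)$. These supports are disjoint, so $y=\sum_jc_jy_j$ is defined for arbitrary scalars $c_j$, and
$$\langle x_n,y\rangle=c_n+\sum_{j<n}c_j\langle x_n,y_j\rangle .$$
Choosing the $c_n$ successively, we obtain $\langle x_n,y\rangle=n$ for all $n$. This contradicts the boundedness of $B$.

In Example 2, each sequence lies in a complete subspace. That is not necessary for attainment.

**Example 3.** *There is a separable incomplete space with the attainment property.*

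Take $Y=\mathbb R^{\mathbb N}$, and let $X_0\subset Y^\#$ be the span of the coordinate forms. For $0<\alpha<\omega_1$, let $X_\alpha$ be spanned by $\bigcup_{\beta<\alpha}X_\beta$ and the $\Lambda$-limits of all sequences in this union. Lemma 4 applies to $X=\bigcup_{\alpha<\omega_1}X_\alpha$.

Since $X_0$ separates $Y$, it is dense in $X$, so $X$ is separable. By induction every $X_\alpha$ has the cardinality $\mathfrak c$ of the continuum, and so has $X$. But $\dim Y=\mathfrak c$, so $Y^\#$ has cardinality $2^{\mathfrak c}$. Hence $X\neq Y^\#$.

## 5. Final remarks

One might hope to replace the conditions of Theorem 3 by a simpler linear one. Two natural candidates fail. In both propositions below, $Y$ is the space of finitely supported measures on the underlying set.

**Proposition 4.** *The space $X$ of real Borel functions on $T=\{0,1\}^{\mathbb N}$ satisfies (a), (b) and (c) of Proposition 3, but does not have the attainment property.*

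*Proof of Proposition 4:* Countably many elements of $Y$ are carried by a countable set, and every function vanishing off that set is Borel. This gives (a), and hence (b). Pointwise limits of sequences of Borel functions are Borel, which gives (c).

Let $f_k(t)=t_1+\dots+t_k$, and let $U$ be the space of all $y\in Y$ for which $\langle f_k,y\rangle$ is bounded. Suppose that $f\in X$ is a $U$-core point. By Remark 1(a),
$$f(t)-f(s)=\sum_i(t_i-s_i)$$
whenever $s$ and $t$ differ in finitely many places.

For some integer $M$, the Borel set $E=\{|f|\le M\}$ is nonmeagre. By the Baire property ([7]), it is comeagre in the set of sequences beginning with some finite word $w$. Put $n=2M+1$. There is then a tail $u$ such that both $w0^nu$ and $w1^nu$ belong to $E$. The values of $f$ at these two points differ by $n>2M$, a contradiction. □

Nor is it enough to require condition (iv) for affine sets only.

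**Proposition 5.** *Let $X$ be the space of real functions on $[0,1]$ with at most countable range. Every decreasing sequence of nonempty closed affine subspaces of $X$ has a common point, but $X$ does not have the attainment property.*

*Proof of Proposition 5:* The identity function is a pointwise limit of step functions, so Proposition 3(c) fails.

Let $(A_n)$ be a sequence as in the statement, and choose $f_k\in A_k$. Let $K$ be a countable subfield of $\mathbb R$ containing the values of all the $f_k$. Choose a $K$-linear map $\lambda:K^{\mathbb N}\to K$ extending the limit on eventually constant sequences, and set $f(t)=\lambda\big((f_k(t))_k\big)$. Then $f\in X$.

Let $y\in Y$ be constant on $A_n$. Write $y$ as a finite sum $\sum_jb_jy_j$, where the reals $b_j$ are independent over $K$ and the measures $y_j$ have weights in $K$. For $k\ge n$ we have $\langle f_k-f_n,y\rangle=0$, hence $\langle f_k-f_n,y_j\rangle=0$ for each $j$. Applying $\lambda$ gives $\langle f,y_j\rangle=\langle f_n,y_j\rangle$, and so $\langle f,y\rangle=\langle f_n,y\rangle$. Since $A_n$ is closed and affine, $f\in A_n$. □

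The attainment property implies the following condition, which excludes both of these spaces. Whenever $\langle x_k,\cdot\rangle$ converges pointwise on a linear subspace of $Y$, the limit is represented on that subspace by an element of $X$. We do not know whether this condition is sufficient.
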